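\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,linkcolor=cyan,citecolor=cyan]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{\bf Sharp Conditions and Exact Rates for Asymptotic Normality of the Largest Eigenvalue of Noncentral Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small{\bf Abstract:} Let $X$ be a $p\times n$ matrix of independent real entries with a common, fixed, nondegenerate law of mean $\mu>0$, let $p/n\to c\in(0,\infty)$, and put $W=XX^T/n$. We prove that the largest eigenvalue $\lambda_1(W)$ is asymptotically normal under some normalization if and only if $x^2\Pp(|X_{11}|>x)\to0$. For entries with finite variance and for each $0<\delta\le1$, we characterize the laws for which the classical normal approximation has error $O(n^{-\delta})$ in Kolmogorov distance. Under a finite third moment we obtain an explicit Edgeworth expansion with remainder $o(1/n)$. It is valid for lattice laws too, and it shows that the error of the normal approximation is then exactly of order $1/n$.\par}

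\section{Introduction}

Let $X=(X_{ij})$ be a $p\times n$ matrix with independent and identically distributed (i.i.d.) real entries. Throughout, their law is nondegenerate, does not depend on $n$, and has a finite mean $\mu>0$. A negative mean is covered by passing to $-X$. We assume that $p=p(n)$ satisfies $c_n:=p/n\to c\in(0,\infty)$, and we study the largest eigenvalue $\lambda_1(W)$ of $W=XX^T/n$.

We write $N=pn$, and $\sigma^2=\mathrm{Var}(X_{11})$ when this is finite. The standard normal distribution function and density are $\Phi$ and $\varphi$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. An event holds with overwhelming probability (w.o.p.) if the probability of its complement decays faster than every power of $n$. Constants $C$ may change from line to line, and all estimates are for large $n$.

For centered entries with a finite fourth moment, $\lambda_1(W)$ tends to the edge $\sigma^2(1+\sqrt c)^2$ of the Mar\v{c}enko--Pastur law \cite{ybk}. Johnstone \cite{john} found Tracy--Widom fluctuations in the Gaussian case, and Ding and Yang \cite{dy} showed that $x^4\Pp(|X_{11}|>x)\to0$ is the exact condition for them. A positive mean leads to normal fluctuations, as F\"uredi and Koml\'os \cite{fk} proved for symmetric matrices. For the present model with a finite fourth moment, Silverstein \cite{silv} proved that
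\begin{equation}\label{silv}
\|X\|=\mu\sqrt N+\frac{\sigma^2(p+n)}{2\mu\sqrt N}+\frac1{\sqrt N}\sum_{i,j}(X_{ij}-\mu)+O_{\Pp}(n^{-1/2}).
\end{equation}
Bryc and Silverstein \cite{bs} treated means of fixed rank and non-identical laws with bounded fourth moments. Cheng and Song \cite{cs} used von Mises iteration for Gaussian entries. They approximate $\lambda_1(W)$, up to an error of order $\sqrt p/n$ in probability, by a variable that is asymptotically normal with mean $p\mu^2+(1+c)\sigma^2$ and variance $4c\mu^2\sigma^2$.

Edgeworth corrections are known for the spiked covariance model, in which the data are centered and the spikes are fixed. Yang and Johnstone \cite{yj} treated Gaussian data. Wei, Hu and Bai \cite{whb} allowed laws with six moments and an absolutely continuous component, with remainder $o(n^{-1/2})$.

In this paper we determine when the normal limit of \cite{silv,cs} holds, and how fast it is reached. Our first result replaces the fourth moment by a necessary and sufficient condition, which is weaker than finite variance.

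\begin{theorem}\label{t1}
Under the standing assumptions, the following are equivalent.
\begin{itemize}
\item[(a)] There are constants $a_n$ and $b_n>0$ such that $(\lambda_1(W)-a_n)/b_n$ converges in distribution to a standard normal variable.
\item[(b)] There are constants $a_n>0$ such that $\lambda_1(W)/a_n\to1$ in probability.
\item[(c)] $x^2\Pp(|X_{11}|>x)\to0$ as $x\to\infty$.
\end{itemize}
If they hold and $\sigma_n^2=\E[(X_{11}-\mu)^2;|X_{11}-\mu|\le n]$, then in (a) one can take
\[
a_n=p\mu^2+(1+c_n)\sigma_n^2,\qquad b_n=2\mu\sigma_n\sqrt{c_n}.
\]
\end{theorem}

Now let $\sigma^2<\infty$. Put $Y=(X_{11}-\mu)/\sigma$, $\gamma(x)=\E[Y^3;|Y|\le x]$, and
\[
F_n(x)=\Pp\left(\frac{\lambda_1(W)-p\mu^2-(1+c_n)\sigma^2}{2\mu\sigma\sqrt{c_n}}\le x\right),\qquad d_n=\sup_x|F_n(x)-\Phi(x)|.
\]
We normalize with $c_n$, since $c_n\to c$ may be arbitrarily slow.

\begin{theorem}\label{t2}
Suppose in addition that $\sigma^2<\infty$.
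\begin{itemize}
\item[(i)] For $0<\delta<1$, $d_n=O(n^{-\delta})$ if and only if $\Pp(|X_{11}|>x)=O(x^{-2-\delta})$.
\item[(ii)] $d_n=O(1/n)$ if and only if $\Pp(|X_{11}|>x)=O(x^{-3})$ and $\sup_x|\gamma(x)|<\infty$.
\item[(iii)] There is no law for which $d_n=o(1/n)$.
\end{itemize}
\end{theorem}

The conditions in (i) and (ii) are those found by Ibragimov \cite{ibr} for a sum of $N$ i.i.d. variables. To describe the leading error, define for parameters $\rho,c>0$ and $\gamma\in\mathbb R$
\[
\kappa_1=\frac{\rho^3-\rho}{2}+\gamma\rho^2,\qquad
\kappa_2=\frac{1+c}{\sqrt c}\,\rho\Big(\frac\rho2+\gamma\Big),\qquad
\kappa_3=3\rho+\gamma,
\]
\[
H(x;\rho,\gamma,c)=\kappa_1+\frac{\kappa_2}2x+\frac{\kappa_3}6(x^2-1),\qquad
\Psi_n(x;\rho,\gamma)=\Phi(x)-\frac{H(x;\rho,\gamma,c_n)\varphi(x)}{\sqrt{pn}}.
\]

\begin{theorem}\label{t3}
Suppose in addition that $\sigma^2<\infty$, and let $\rho=\sigma/\mu$. Then
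\[
\sup_x|F_n(x)-\Psi_n(x;\rho,\gamma(n))|=o(1/n)
\]
if and only if $x^3\Pp(|X_{11}|>x)\to0$. In particular, if $\E|X_{11}|^3<\infty$, the expansion holds with $\gamma=\E Y^3$ in place of $\gamma(n)$, and
\[
\lim_{n\to\infty}\sqrt{pn}\;d_n=\max_x|H(x;\rho,\gamma,c)|\varphi(x)>0 .
\]
\end{theorem}

No smoothness of the law is assumed, so Bernoulli entries are allowed. For lattice entries the normalized sum in \eqref{silv} has atoms of size $1/n$ and has no continuous approximation of this accuracy. Its lattice structure is removed by the nonlinear part of $\lambda_1(W)$.

We start from a Schur complement equation for the largest singular value; equations of this kind are standard and also underlie \cite{bs}. For Theorems \ref{t2} and \ref{t3} we estimate the characteristic function. At low frequencies we use Lindeberg's replacement method (see \cite{chat}). The eigenvalue is holomorphic in each entry, so a rough formula for the effect of one entry gives all the derivatives that the method needs. At high frequencies we condition on some of the entries and expand the nonlinear part in the others, as in the theory of $U$-statistics \cite{bgz}. The linear part then has coefficients proportional to products of coordinates of the singular vectors. We show that their fluctuations exclude lattice resonances up to frequency $n^{9/8}$.

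\section{Preliminary results}

We shall use three known inequalities.

\emph{Matrix Bernstein inequality} \cite[Theorem 1.6]{tropp}. Let $A_k$ be independent centered real $d_1\times d_2$ matrices with $\|A_k\|\le R$. If $\|\sum\E A_kA_k^T\|$ and $\|\sum\E A_k^TA_k\|$ are at most $\tau^2$, then
\[
\Pp\Big(\Big\|\sum A_k\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2\tau^2+2Rx/3}\Big).
\]
So if $d_1+d_2\le Cn$, then $\|\sum A_k\|\le(\tau+R)\log^{3/2}n$ w.o.p.

\emph{Hanson--Wright inequality} \cite{rv}. If the vector $\zeta$ has independent centered coordinates bounded by a constant, then $\Pp(|\zeta^TA\zeta-\E\zeta^TA\zeta|>x\|A\|_F)\le2\ee^{-x/C}$ for $x\ge1$.

\emph{Esseen's inequality} \cite[Section XVI.3]{feller}. Let $F$ be a distribution function. Let $\Psi$ have a bounded integrable derivative and limits $0$ and $1$ at $-\infty$ and $+\infty$. If $f$ and $\psi$ are their Fourier--Stieltjes transforms, then for $R>0$
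\[
\sup|F-\Psi|\le\frac1\pi\int_{-R}^R\frac{|f(t)-\psi(t)|}{|t|}\,dt+\frac{24\sup|\Psi'|}{\pi R}.
\]

Let $u=p^{-1/2}(1,\dots,1)^T\in\mathbb R^p$, $v=n^{-1/2}(1,\dots,1)^T\in\mathbb R^n$, $P_u=I-uu^T$ and $P_v=I-vv^T$. For complex matrices, $T$ in a superscript means transposition without conjugation.

\begin{lemma}\label{schur}
Let $\theta>0$, let $V$ be a complex $p\times n$ matrix with $\|V\|<\theta/10$, and put $A=\theta uv^T+V$. Then $AA^T$ has exactly one eigenvalue $\Lambda=\Lambda(V)$ in the disc $|y-\theta^2|<\theta^2/2$. It is holomorphic in $V$, and equals $\|A\|^2$ for real $V$. Put
\[
a=\theta+u^TVv,\quad q=P_uVv,\quad r=P_vV^Tu,\quad B=P_uVP_v,\quad \nu=\|q\|+\|r\|,
\]
$G=(\Lambda-BB^T)^{-1}$ and $\widetilde G=(\Lambda-B^TB)^{-1}$. Then $\|G\|,\|\widetilde G\|\le3/\theta^2$, and
\begin{equation}\label{master}
\Lambda=a^2+\Lambda q^TGq+\Lambda r^T\widetilde Gr+2a\,q^TGBr+(q^TGBr)^2-\Lambda(q^TGq)(r^T\widetilde Gr).
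\end{equation}
The last two terms are $O(\nu^4/\theta^2)$, and $\Lambda=a^2+O(\nu^2)$.
\end{lemma}

\begin{proof}
We have $\|AA^T-\theta^2uu^T\|\le0.21\,\theta^2$, while the resolvent of $\theta^2uu^T$ has norm at most $2/\theta^2$ on the boundary of the disc. So the Riesz projection of $AA^T$ for the disc is holomorphic in $V$, and has rank one as it does at $V=0$. For real $V$, the eigenvalue $\|A\|^2\in[0.81\,\theta^2,1.21\,\theta^2]$ lies in the disc. The bounds on $G$ and $\widetilde G$ follow from $|\Lambda|\ge\theta^2/2$ and $\|B\|\le\theta/10$.

Choose $s$ with $s^2=\Lambda$. The matrix $\left(\begin{smallmatrix}s&-A\\-A^T&s\end{smallmatrix}\right)$ is singular, and $A=a\,uv^T+qv^T+ur^T+B$. The block on $u^\perp\oplus v^\perp$ has inverse $\left(\begin{smallmatrix}sG&GB\\B^TG&s\widetilde G\end{smallmatrix}\right)$. Its $2\times2$ Schur complement must have determinant zero, that is,
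\[
\Lambda(1-r^T\widetilde Gr)(1-q^TGq)=(a+q^TGBr)^2 .
\]
This is \eqref{master}. The final estimates follow from $|a|\le1.1\,\theta$ and $\nu\le\theta/5$.
\end{proof}

\begin{lemma}\label{four}
Let $Z$ be $p\times n$ with i.i.d. centered entries, whose law may depend on $n$. Suppose that $\E Z_{11}^2=O(\log n)$ and $\E Z_{11}^4=o(n^2)$. Then $\|Z\|=o_{\Pp}(n)$,
\[
\|Z^TZv\|+\|ZZ^Tu\|=o_{\Pp}(n^{3/2}),\qquad \|Zv\|^2+\|Z^Tu\|^2=(p+n)\E Z_{11}^2+o_{\Pp}(n).
\]
\end{lemma}

\begin{proof}
First,
\[
\E\|Z\|^4\le\E\operatorname{tr}(Z^TZ)^2=N\E Z_{11}^4+N(p+n-2)(\E Z_{11}^2)^2=o(n^4).
\]
Every monomial in an off-diagonal entry of $(Z^TZ)^2$ contains some entry of $Z$ exactly once. So $\E(Z^TZ)^2$ is a multiple of the identity, and $\E\|Z^TZv\|^2=o(n^3)$. Finally, $Zv$ has independent coordinates. Hence $\|Zv\|^2$ has mean $p\E Z_{11}^2$ and variance at most $p\,(3(\E Z_{11}^2)^2+\E Z_{11}^4/n)=o(n^2)$. The same computations apply to $Z^T$.
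\end{proof}

The remaining lemmas serve Theorems \ref{t2} and \ref{t3}. Fix $\delta\in(0,1]$ and a sequence $m=m_n\to m_*>0$, and put
\[
\theta=m\sqrt N,\quad\omega=\frac{p+n}{2\theta},\quad\ell=\log^2n,\quad\alpha=\frac\delta8,\quad\eta=\frac\alpha8,\quad K=\Big\lceil\frac1\alpha\Big\rceil,\quad\varepsilon=\min\Big\{1,\frac{m_*\sqrt c}{200K}\Big\}.
\]
Thus $\theta\asymp n$, $\omega\asymp1$ and $K\varepsilon n\le\theta/100$. Extend $\Lambda$ to all real $V$ by $\Lambda(V)=\|\theta uv^T+V\|^2$, and define
\[
T(V)=\frac{\Lambda(V)-\theta^2-p-n}{2\theta}.
\]
We denote positions by $e=(i,j)$. Call a real random $p\times n$ matrix $Z$ \emph{admissible} if its entries are independent and centered, and
\[
\E Z_e^2\le1,\qquad|Z_e|\le\varepsilon n,\qquad\Pp(|Z_e|>x)\le C_0x^{-2-\delta}\quad(x>0),
\]
where $C_0$ does not depend on $n$. All estimates below are uniform over admissible matrices with a given $C_0$. Integration of the tail gives
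\begin{equation}\label{mom}
\E|Z_e|^3\le Cn^{1-\delta}\log n,\qquad\E Z_e^4\le Cn^{2-\delta}.
\end{equation}
Call an entry \emph{large} if its modulus exceeds $n^{1-\alpha}$, and let $Z'$ be $Z$ with its large entries replaced by zero. Let $\G=\G(Z)$ be the event that there are fewer than $K$ large entries and that
\begin{gather}
\|Z'\|\le\ell n^{1-\alpha},\qquad\|Z'v\|_\infty+\|Z'^Tu\|_\infty\le\ell n^{1/2-\alpha},\label{g1}\\
\|Z\|\le\theta/50,\qquad\|Zv\|+\|Z^Tu\|\le\ell\sqrt n,\qquad|u^TZv|\le\ell.\label{g2}
\end{gather}
Put $\G_0=\G\cap\{Z=Z'\}$.

\begin{lemma}\label{good}
If $Z$ is admissible, then $\Pp(\G^c)\le Cn^{-5}$ and $\Pp(\G_0^c)\le Cn^{-5\alpha}$.
\end{lemma}

\begin{proof}
Since $(1-\alpha)(2+\delta)\ge2+5\alpha$, the expected number of large entries is at most $Cn^{-5\alpha}$. By independence, there are $K$ or more with probability at most $(Cn^{-5\alpha})^K=O(n^{-5})$.

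Next, $|\E Z'_e|\le Cn^{-(1-\alpha)(1+\delta)}\le C/n$, so $\|\E Z'\|\le C$. Apply the Bernstein inequality to the centered entries of $Z'$. Up to constants, the pair $(\tau,R)$ is $(\sqrt n,n^{1-\alpha})$ for the matrix itself and $(\sqrt n,n^{1/2-\alpha})$ for its products with $v$ and $u$. It is $(1,n^{1/2-\alpha})$ for a coordinate of these products, and $(1,1)$ for the form $u^TZ'v$. So w.o.p. \eqref{g1} holds, $\|Z'v\|+\|Z'^Tu\|\le\ell\sqrt n/2$, and $|u^TZ'v|\le\ell/2$. Fewer than $K$ large entries change the three quantities in \eqref{g2} by at most $\theta/100$, $C\sqrt n$ and $C$, respectively.
\end{proof}

The next lemma describes the effect of one entry. Put
\[
S=u^TZv,\qquad Q=\frac{\|Zv\|^2+\|Z^Tu\|^2-p-n}{2\theta},\qquad g(x)=\frac{x+\omega x^2}{1-x^2/m^2}.
\]

\begin{lemma}\label{entry}
Let $\be_i\in\mathbb R^p$ and $\be_j\in\mathbb R^n$ be coordinate vectors. Uniformly in $i,j$ and complex $z$ with $|z|\le\theta/50$, the function
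\[
R(z)=T(Z+z\be_i\be_j^T)-S-Q-g(z/\sqrt N)
\]
is $O(\ell^2)$ on $\G$ and $O(\ell^3n^{-\alpha})$ on $\G_0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{schur} to $V=Z+z\be_i\be_j^T$, and put $x=z/\sqrt N$, so that $|x|\le m/50$. On $\G$ we have $a=\theta+S+x$ and $\nu\le C\ell\sqrt n$. Hence $\Lambda=\theta^2+O(\ell^2n)$, and the first claim follows.

Now work on $\G_0$, and set
\[
q_*=Zv+\frac z{\sqrt n}\be_i,\qquad r_*=Z^Tu+\frac z{\sqrt p}\be_j,\qquad\Gamma=\frac1{1-x^2/m^2}.
\]
Then $\|q-q_*\|+\|r-r_*\|=2|S+x|=O(\ell)$ and $\|B-z\be_i\be_j^T\|=O(\ell n^{1-\alpha})$. The resolvent identity gives, in norm,
\[
\theta^2G=I+(\Gamma-1)\be_i\be_i^T+O(\ell n^{-\alpha}),\qquad
\theta^2\widetilde G=I+(\Gamma-1)\be_j\be_j^T+O(\ell n^{-\alpha}).
\]
By \eqref{g1}, $(q_*)_i=z/\sqrt n+O(\ell n^{1/2-\alpha})$ and $(r_*)_j=z/\sqrt p+O(\ell n^{1/2-\alpha})$. Therefore
\begin{align*}
\Lambda q^TGq&=\|Zv\|^2+\Gamma px^2+O(\ell^3n^{1-\alpha}),\\
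\Lambda r^T\widetilde Gr&=\|Z^Tu\|^2+\Gamma nx^2+O(\ell^3n^{1-\alpha}),\\
2a\,q^TGBr&=2\theta\,\Gamma x^3/m^2+O(\ell^3n^{1-\alpha}).
\end{align*}
Also $a^2=\theta^2+2\theta(S+x)+O(\ell^2)$, and the last two terms of \eqref{master} are $O(\ell^4)$. Substitute these in \eqref{master} and use $x+\Gamma\omega x^2+\Gamma x^3/m^2=g(x)$.
\end{proof}

\begin{lemma}\label{gauss}
If $Z$ has i.i.d. standard normal entries, then for real $t$
\[
\E\ee^{\ii tT(Z)}=\ee^{-t^2/2}\Big(1+\frac{(m^{-2}-1)\ii t+\omega(\ii t)^2+(\ii t)^3}{2\theta}\Big)+O\big(\ell(1+|t|)^3n^{-3/2}\big).
\]
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{schur} with $V=Z$. By orthogonal invariance, $S,q,r,B$ are independent standard Gaussians on their respective spaces. W.o.p. we have $|S|\le\ell$ and $\|B\|+\nu\le C\sqrt n$. Then $a/\theta$ and $\Lambda/\theta^2$ are $1+O(\ell/n)$, and $\Lambda G=I+BB^T/\Lambda+O(n^{-2})$, with a similar formula for $\widetilde G$. So \eqref{master} becomes
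\[
\Lambda=a^2+\|q\|^2+\|r\|^2+\frac{2q^TBr}\theta+\frac{\|B^Tq\|^2+\|Br\|^2-\|q\|^2\|r\|^2}{\theta^2}+O(\ell n^{-1/2}).
\]
Each of $\|B^Tq\|^2$, $\|Br\|^2$ and $\|q\|^2\|r\|^2$ is distributed as a product of independent $\chi^2_{p-1}$ and $\chi^2_{n-1}$ variables. Each is therefore $N+O(\ell n^{3/2})$ w.o.p. Thus, w.o.p.,
\[
T(Z)=S+\frac{S^2+m^{-2}}{2\theta}+U+O(\ell n^{-3/2}),\qquad U=\frac{\|q\|^2+\|r\|^2-p-n}{2\theta}+\frac{q^TBr}{\theta^2}.
\]
The variable $U$ is independent of $S$. It satisfies $\E U=-1/\theta$, $\E U^2=\omega/\theta+O(n^{-2})$ and $\E|U|^3=O(n^{-3/2})$. Taylor's formula and $\E S^2\ee^{\ii tS}=(1-t^2)\ee^{-t^2/2}$ give
\begin{align*}
\E\ee^{\ii tU}&=1-\frac{\ii t}\theta+\frac{\omega(\ii t)^2}{2\theta}+O\big((1+|t|)^3n^{-3/2}\big),\\
\E\ee^{\ii t(S+(S^2+m^{-2})/(2\theta))}&=\ee^{-t^2/2}\Big(1+\frac{(1+m^{-2})\ii t+(\ii t)^3}{2\theta}\Big)+O(t^2n^{-2}).
\end{align*}
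Multiplying these proves the lemma.
\end{proof}

In the last three lemmas, $Z$ is admissible with i.i.d. entries of variance one. We put $\beta=\E|Z_{11}|^3\ge1$, $\bar\gamma=\E Z_{11}^3$ and $f(t)=\E\ee^{\ii tT(Z)}$. The Fourier--Stieltjes transform of $\Psi_n(\cdot\,;1/m,\bar\gamma)$ is
\[
\psi(t)=\ee^{-t^2/2}\Big(1+\frac1{\sqrt N}\Big(\kappa_1\ii t+\frac{\kappa_2}2(\ii t)^2+\frac{\kappa_3}6(\ii t)^3\Big)\Big),
\]
with the $\kappa_j$ evaluated at $(1/m,\bar\gamma,c_n)$.

\begin{lemma}\label{low}
For $|t|\le n^\eta$,
\[
|f(t)-\psi(t)|\le C|t|(1+|t|)^3\ee^{-t^2/2}\,\frac{\E Z_{11}^4}N+C\beta n^{-1-\eta}.
\]
\end{lemma}

\begin{proof}
Take a standard Gaussian matrix independent of $Z$. Replace its entries of modulus above $\sqrt n$ by zero, and rescale to variance one. The resulting matrix $\Xi$ is admissible, with symmetric entries. W.o.p. it is $1+O(\ee^{-n/3})$ times the Gaussian matrix, so the formula of Lemma \ref{gauss} holds for $\Xi$ when $|t|\le n^\eta$.

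Order the positions. Let $Z^e$ agree with $\Xi$ before $e=(i,j)$, vanish at $e$, and agree with $Z$ after $e$. This matrix is admissible and independent of $(Z_e,\Xi_e)$. Let $S_e,Q_e,R_e$ be the quantities of Lemma \ref{entry} for $Z^e$, and put
\[
f_e(z)=\ee^{\ii tT(Z^e+z\be_i\be_j^T)},\qquad f_e^0(z)=\ee^{\ii t(S_e+Q_e+g(z/\sqrt N))}.
\]
By telescoping, $f(t)-\E\ee^{\ii tT(\Xi)}=\sum_e\E[f_e(Z_e)-f_e(\Xi_e)]$.

Let $\vartheta=\ell^3n^{-\alpha}$ on $\G_0(Z^e)$, and $\vartheta=\ell^2$ on the rest of $\G(Z^e)$. On $\G(Z^e)$, Lemma \ref{entry} and Cauchy's estimate give $|R_e^{(k)}(z)|\le C\vartheta n^{-k}$ for $0\le k\le3$ and $|z|\le\theta/100$. We have $f_e-f_e^0=f_e^0(\ee^{\ii tR_e}-1)$, and $R_e$ is real on the real axis. Hence
\[
|(f_e-f_e^0)'''(z)|\le C(1+|t|)^4(\vartheta+\vartheta^3)n^{-3}\qquad(z\in[-\varepsilon n,\varepsilon n]).
\]
Condition on $Z^e$ and expand $f_e-f_e^0$ to second order at zero. The polynomial terms cancel, because $Z_e$ and $\Xi_e$ have the same first two moments. By Lemma \ref{good}, $\E[\vartheta+\vartheta^3;\G(Z^e)]\le C\ell^3n^{-\alpha}$. The complement of $\G(Z^e)$ contributes $O(n^{-5})$, since $|f_e|=|f_e^0|=1$. Summing over $e$, we get
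\begin{equation}\label{lind}
f(t)-\E\ee^{\ii tT(\Xi)}=\frac{h(t)}N\sum_e\E\ee^{\ii t(S_e+Q_e)}+O\big((1+|t|)^4\ell^3\beta n^{-1-\alpha}\big),
\end{equation}
where $h(t)=N\,\E[\ee^{\ii tg(Z_{11}/\sqrt N)}-\ee^{\ii tg(\Xi_{11}/\sqrt N)}]$.

Taylor's formula with third-order remainder gives $|h(t)|\le C(1+|t|)^3\beta/n$. Since $g(x)=x+\omega x^2+m^{-2}x^3+O(x^4)$, one more order gives
\begin{equation}\label{h}
h(t)=\frac{\bar\gamma}{\sqrt N}\Big(\frac{\ii t}{m^2}+\omega(\ii t)^2+\frac{(\ii t)^3}6\Big)+O\Big(|t|(1+|t|)^3\frac{\E Z_{11}^4}N\Big).
\end{equation}
We have $\E Q_e=O(n^{-2})$. The variance computation of Lemma \ref{four} and \eqref{mom} give $\mathrm{Var}(Q_e)\le Cn^{-\delta}$. Also $|\E\ee^{\ii tS_e}-\ee^{-t^2/2}|\le C(1+|t|)^3\beta/n$, by comparison of the $N$ factors. With \eqref{mom}, these bounds yield
\[
\E\ee^{\ii t(S_e+Q_e)}=\ee^{-t^2/2}+O\big((1+|t|)^3n^{-\alpha}\big).
\]
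So the right side of \eqref{lind} is $\ee^{-t^2/2}h(t)+O((1+|t|)^6\ell^3\beta n^{-1-\alpha})$. As $\alpha=8\eta$, this error is $O(\beta n^{-1-\eta})$. The main terms of Lemma \ref{gauss} and of $\ee^{-t^2/2}h(t)$ in \eqref{h} add up to $\psi(t)$.
\end{proof}

\begin{lemma}\label{high}
For $n^\eta\le|t|\le n^{9/8}$ we have $|f(t)|\le Cn^{-3}$.
\end{lemma}

\begin{proof}
\emph{Step 1: conditioning.} Put $L=\lceil|t|n^{-1/4}\rceil$ and $k=n/L$. Then
\begin{equation}\label{k}
k\asymp\min\{n,n^{5/4}/|t|\},\qquad n^{1/8}/2\le k\le n,\qquad|t|k\le n^{5/4}.
\end{equation}
Let $\mathcal I=\{(i,j):\lceil i/2\rceil\equiv j\pmod L\}$. Every row and column contains at most $Ck$ positions of $\mathcal I$. Rows $2l-1$ and $2l$ meet $\mathcal I$ in the same set of at least $\lfloor k\rfloor$ columns.

By the tail bound, there is a constant $M\ge1$ such that $\Pp(|Z_{11}|\le M)\ge0.9$ and the law of $Z_{11}$ given $|Z_{11}|\le M$ has variance at least $1/2$. Let $z_0$ be the mean of this conditional law. Let $\zeta,\zeta'$ be independent, with that law shifted by $-z_0$, and put
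\[
\chi(y)=1-|\E\ee^{\ii y\zeta}|^2=2\,\E\sin^2\frac{y(\zeta-\zeta')}2 .
\]
We have $1-\cos x\ge x^2/4$ for $|x|\le2$, and $|\sin(x-x')|\le|\sin x|+|\sin x'|$. Hence
\begin{equation}\label{chi}
\chi(y)\ge y^2/4\quad(|y|\le1/M),\qquad\chi(y-y')\le2\chi(y)+2\chi(y')\quad(y,y'\in\mathbb R).
\end{equation}
Let $J=\{e\in\mathcal I:|Z_e|\le M\}$. Let $Z^0$ be $Z$ with the entries in $J$ replaced by $z_0$, and put $D=Z-Z^0$. Given $\mathcal F=\sigma(J,Z^0)$, the variables $D_e$, $e\in J$, are independent copies of $\zeta$, and the other entries of $D$ vanish. The matrix $Z^0$ is admissible, with a larger $C_0$. From now on we work on $\G(Z^0)\in\mathcal F$.

Let $A=\theta uv^T+Z^0$ and $s=\|A\|$, and take unit vectors with $A\hat v=s\hat u$ and $A^T\hat u=s\hat v$. In the notation of Lemma \ref{schur} for $V=Z^0$,
\[
sP_u\hat u=(v^T\hat v)q+BP_v\hat v,\qquad sP_v\hat v=(u^T\hat u)r+B^TP_u\hat u .
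\]
So $(s-\|B\|)(\|P_u\hat u\|+\|P_v\hat v\|)\le\nu\le\ell\sqrt n$. Also $\theta(u^T\hat u)(v^T\hat v)\ge s-\|Z^0\|>0$. After a common change of sign we therefore have
\begin{equation}\label{vec}
\|\hat u-u\|+\|\hat v-v\|\le C\ell n^{-1/2}.
\end{equation}
For $\|D\|<\theta/20$, expand $T(Z^0+D)=\sum_{d\ge0}T_d(D)$ in homogeneous polynomials. By Lemma \ref{schur} and Cauchy's estimate, for every complex $D$,
\begin{equation}\label{cauchy}
|T_d(D)|\le C\theta\,(20\|D\|/\theta)^d .
\end{equation}
The linear term is $T_1(D)=\sum_ew_eD_e$, where $w_{ij}=s\hat u_i\hat v_j/\theta$.

\emph{Step 2: the linear term.} We claim that on $\G(Z^0)$, outside an event of probability $O(n^{-5})$,
\begin{equation}\label{spread}
\sum_{e\in J}\chi(tw_e)\ge n^\eta/C .
\end{equation}
Call row $i$ regular if $|\sqrt p\,\hat u_i-1|\le1/2$, and column $j$ regular if $|\sqrt n\,\hat v_j-1|\le1/2$. By \eqref{vec}, at most $C\ell^2=o(k)$ rows and columns are not regular. By the binomial tail bound, w.o.p. every $l\le p/2$ has at least $k/2$ columns $j$ for which both $(2l-1,j)$ and $(2l,j)$ lie in $J$. At least $k/3$ of these columns are regular.

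Suppose that $|t|\le n^{7/8}$. At least $nk/C$ positions of $J$ have a regular row and a regular column. For these, $w_e\asymp1/n$ and $|tw_e|\le1/M$. By \eqref{chi} and \eqref{k}, the sum in \eqref{spread} is at least $kt^2/(Cn)\asymp\min\{t^2,n^{1/4}|t|\}$, which suffices.

Suppose that $|t|>n^{7/8}$. Since the coordinates of $u$ are equal,
\begin{equation}\label{diff}
s(\hat u_{2l-1}-\hat u_{2l})=(Z^0\hat v)_{2l-1}-(Z^0\hat v)_{2l},\qquad Z^0\hat v=Zv-Dv+Z^0(\hat v-v).
\end{equation}
Here $\|Dv\|_\infty\le Ck/\sqrt n\le Cn^{-1/8}$. Apart from fewer than $K$ coordinates, $Z^0(\hat v-v)$ agrees with $(Z^0)'(\hat v-v)$. The latter has norm at most $C\ell^2n^{1/2-\alpha}$, by \eqref{g1} and \eqref{vec}. So all but $o(n)$ coordinates of $Z^0\hat v-Zv$ have modulus at most $1/4$.

The variables $(Zv)_{2l-1}-(Zv)_{2l}$ are i.i.d., and by Lyapunov's theorem their law tends to the centered normal law of variance $2$. W.o.p. at least $n/C$ of them have modulus in $[1,2]$. By \eqref{diff}, at least $n/C$ indices $l$ then satisfy $1/2\le s|\hat u_{2l-1}-\hat u_{2l}|\le5/2$. Consequently $J$ contains $nk/C$ disjoint pairs $e=(2l-1,j)$, $e'=(2l,j)$ with $|w_e-w_{e'}|\asymp n^{-3/2}$. As $|t|n^{-3/2}\to0$, both parts of \eqref{chi} apply and give
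\[
\chi(tw_e)+\chi(tw_{e'})\ge t^2n^{-3}/C .
\]
The sum over these pairs is at least $kt^2/(Cn^2)\asymp|t|n^{-3/4}\ge n^{1/8}$. This proves \eqref{spread}.

\emph{Step 3: the higher terms.} The second-order perturbation formula for the simple eigenvalue $s^2$ of $AA^T$ reads
\[
2\theta\,T_2(D)=\|D^T\hat u\|^2+b^T(s^2-AA^T)^{-1}b,
\]
where $b$ is the projection of $sD\hat v+AD^T\hat u$ onto $\hat u^\perp$, and the inverse is taken on that space. The second singular value of $A$ is at most $\|Z^0\|\le\theta/50$. Hence, for real $D$,
\begin{equation}\label{psd}
0\le T_2(D)\le Cn^{-1}\big(\|D\hat v\|^2+\|D^T\hat u\|^2\big).
\end{equation}
As a quadratic form on $\mathbb R^J$, $\|D\hat v\|^2$ has one block of rank at most one for each row. Its squared Frobenius norm is
\[
\sum_i\Big(\sum_{j:(i,j)\in J}\hat v_j^2\Big)^2\le Ck^2\sum_j\hat v_j^4\le Ck^2\big(n^{-1}+\|\hat v-v\|^4\big)\le Ck^2/n .
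\]
The same bound holds for $\|D^T\hat u\|^2$. The Frobenius norm is monotone on positive semidefinite matrices, so by \eqref{psd} the form $T_2$ on $\mathbb R^J$ has Frobenius norm at most $Ckn^{-3/2}$.

Given $\mathcal F$, the Hanson--Wright and Bernstein inequalities show that w.o.p., uniformly on $\G(Z^0)$,
\[
|T_2-\E(T_2|\mathcal F)|\le\ell kn^{-3/2},\qquad\|D\|\le\ell\sqrt k .
\]
Put $P(D)=t\,(T_2-\E(T_2|\mathcal F)+T_3+\dots+T_{10})$. On this event, \eqref{k} and \eqref{cauchy} give
\begin{equation}\label{small}
|P(D)|\le C\ell^3n^{-1/4}\le n^{-1/5},\qquad|t|\sum_{d>10}|T_d(D)|\le Cn^{17/8}(\ell n^{-1/2})^{11}\le n^{-3}.
\end{equation}

\emph{Step 4: conclusion.} The polynomial $\Pi=\sum_{j=0}^{14}(\ii P)^j/j!$ has degree at most $140$ in $(D_e)_{e\in J}$. By \eqref{cauchy}, it is bounded by $n^C$ on the complex polydisc $|D_e|\le2M$. So the exceptional event of Step 3 has a negligible effect on its expectation, and \eqref{small} yields
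\[
\big|\E(\ee^{\ii tT(Z)}|\mathcal F)\big|\le\big|\E(\ee^{\ii tT_1}\Pi\,|\mathcal F)\big|+Cn^{-3}.
\]
There are at most $(N+1)^{140}$ monomials in $\Pi$, and by Cauchy's estimate their coefficients are at most $n^C$. For each monomial, the conditional expectation factorizes over $e\in J$. All but at most $140$ factors equal $\E\ee^{\ii y\zeta}$ at $y=tw_e$, and have modulus at most $\exp(-\chi(tw_e)/2)$. The other factors are bounded. Since $\chi\le1$,
\[
\big|\E(\ee^{\ii tT_1}\Pi\,|\mathcal F)\big|\le n^C\exp\Big(-\frac12\sum_{e\in J}\chi(tw_e)\Big).
\]
Take expectations, and use \eqref{spread} and Lemma \ref{good}.
\end{proof}

\begin{lemma}\label{edge}
We have
\[
\sup_x\big|\Pp(T(Z)\le x)-\Psi_n(x;1/m,\bar\gamma)\big|\le C\Big(\frac{\E Z_{11}^4}N+\beta n^{-1-\eta}\log n\Big).
\]
\end{lemma}

\begin{proof}
Apply Esseen's inequality with $R=n^{9/8}$. The derivative $\Psi_n'$ is bounded, because $\beta/n\to0$. Since $|T(Z)|\le Cn^3$, we have $|f(t)-\psi(t)|\le Cn^3|t|$, so the range $|t|\le n^{-10}$ contributes $O(n^{-7})$. Use Lemma \ref{low} for $n^{-10}\le|t|\le n^\eta$. In the remaining range use Lemma \ref{high} and $|\psi(t)|\le n^{-3}$.
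\end{proof}

\section{Proof of Theorem \ref{t1}}

\begin{proof}[Proof that (c) implies (a)]
Let $\xi=X_{11}-\mu$ and $\mu_n=\E[\xi;|\xi|\le n]$. Integrating the bound $\Pp(|\xi|>x)=o(x^{-2})$ and using $\E\xi=0$, we get
\[
\mu_n=o(1/n),\qquad\sigma_n^2=O(\log n),\qquad\E[\xi^4;|\xi|\le n]=o(n^2).
\]
By nondegeneracy, $\sigma_n$ is bounded away from zero for large $n$. Put
\[
Z_{ij}=(X_{ij}-\mu)\mathbf 1_{\{|X_{ij}-\mu|\le n\}}-\mu_n,\qquad\theta=(\mu+\mu_n)\sqrt N=\mu\sqrt N+o(1).
\]
Since $N\Pp(|\xi|>n)\to0$, we have $X=\theta uv^T+Z$ with probability tending to one. Lemma \ref{four} applies to $Z$. In particular, Lemma \ref{schur} applies to $V=Z$ with probability tending to one. Let $S=u^TZv$. As $\E Z_{11}^4/N\to0$, Lyapunov's theorem shows that $S/\sigma_n$ is asymptotically standard normal.

We have $q=Zv-Su$ and $r=Z^Tu-Sv$, and so
\[
B^Tq=P_v(Z^TZv-SZ^Tu),\qquad Br=P_u(ZZ^Tu-SZv).
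\]
Lemma \ref{four} now gives
\[
\|q\|^2+\|r\|^2=(p+n)\sigma_n^2+o_{\Pp}(n),\qquad\|B^Tq\|+\|Br\|=o_{\Pp}(n^{3/2}).
\]
The identity $\Lambda G=I+B\widetilde GB^T$ shows that $\Lambda q^TGq=\|q\|^2+o_{\Pp}(n)$. Likewise $\Lambda r^T\widetilde Gr=\|r\|^2+o_{\Pp}(n)$. Moreover,
\[
|a\,q^TGBr|\le C\|q\|\,\|Br\|/n=o_{\Pp}(n\sigma_n),
\]
and the last two terms of \eqref{master} are $O_{\Pp}(\sigma_n^4)$. Therefore
\[
n\lambda_1(W)=\mu^2N+(p+n)\sigma_n^2+2\mu\sqrt N\,S+o_{\Pp}(n\sigma_n).
\]
This is (a), with the stated $a_n$ and $b_n$.
\end{proof}

\begin{proof}[Proof that (a) implies (b)]
The normalized eigenvalue is at least $-a_n/b_n$, and the normal law is unbounded below. Hence $a_n/b_n\to\infty$, and so $\lambda_1(W)/a_n\to1$ in probability.
\end{proof}

\begin{proof}[Proof that (b) implies (c)]
Put $A_n=\sqrt{na_n}$, so that $\|X\|/A_n\to1$ in probability. Since $\|X\|\ge\max|X_{ij}|$ and $N\asymp n^2$,
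\[
\epsilon_n:=n^2\,\Pp(|X_{11}|>2A_n)\to0 .
\]
Let $D_n=\max_{j\le n}2A_j/j$. It is enough to show that $D_\infty:=\sup_nD_n$ is finite. Indeed, then $n^2\Pp(|X_{11}|>D_\infty n)\to0$, which gives (c).

For $1\le j\le n$ we have $\Pp(|X_{11}|>D_nj)\le\epsilon_j/j^2$. Let $\widetilde X_{ij}=X_{ij}\mathbf 1_{\{|X_{ij}|\le D_nn\}}$. Then $\Pp(X\ne\widetilde X)\to0$, and
\[
\E\big|\widetilde X_{11}/D_n\big|^d\le1+\sum_{j=1}^{n-1}d(j+1)^{d-1}\frac{\epsilon_j}{j^2}.
\]
The right side is $O(\log n)$ for $d=2$ and $o(n^2)$ for $d=4$. Lemma \ref{four}, applied to $(\widetilde X-\E\widetilde X)/D_n$, gives
\[
\|X\|\le\sqrt N\,\E|X_{11}|+o_{\Pp}(D_nn).
\]
Hence $2A_n/n\le C+D_n/2$ for all large $n$. If $D_n$ were unbounded, there would be infinitely many $n$ with $D_n=2A_n/n$. For all large such $n$ we would have $D_n\le2C$, a contradiction.
\end{proof}

\section{Proof of Theorems \ref{t2} and \ref{t3}}

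\begin{proof}
Dividing $X$ by $\sigma$, we may assume that $\sigma=1$. Then $Y=X_{11}-\mu$ and $\rho=1/\mu$.

\emph{Necessity of the tail conditions.} Since $n\lambda_1(W)\ge\max X_{ij}^2$, the normalized eigenvalue exceeds $n$ whenever some $|X_{ij}|$ exceeds $Cn$. Hence
\[
1-F_n(n)\ge1-\big(1-\Pp(|X_{11}|>Cn)\big)^N\ge\tfrac12\min\{1,N\Pp(|X_{11}|>Cn)\}.
\]
Both $1-\Phi(n)$ and $1-\Psi_n(n;\rho,\gamma(n))$ are $O(\ee^{-n})$, because $|\gamma(n)|\le n$. So for $0<\delta\le1$, the bound $d_n=O(n^{-\delta})$ implies
\begin{equation}\label{tail}
\Pp(|X_{11}|>x)=O(x^{-2-\delta}).
\end{equation}
In the same way, $\Pp(|X_{11}|>x)=o(x^{-3})$ follows from $d_n=o(1/n)$, and also from the expansion in Theorem \ref{t3}.

\emph{Truncation.} Now assume \eqref{tail}, and take $\varepsilon$ as in Section 2 with $m_*=\mu$. Put
\[
\bar Y_{ij}=(X_{ij}-\mu)\mathbf 1_{\{|X_{ij}-\mu|\le\varepsilon n/2\}},\qquad\Delta_n=\E[Y^2;|Y|>\varepsilon n/2].
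\]
Let $\bar\mu$ and $\bar\sigma^2$ be the mean and variance of $\bar Y_{11}$. Then
\[
|\bar\mu|\le C\Delta_n/n,\qquad|\bar\sigma^2-1|\le C\Delta_n,\qquad N\Pp(|Y|>\varepsilon n/2)\le C\Delta_n .
\]
The matrix with entries $Z_{ij}=(\bar Y_{ij}-\bar\mu)/\bar\sigma$ is admissible. Take $m=(\mu+\bar\mu)/\bar\sigma$. Outside an event of probability $O(\Delta_n)$ we have $X=\bar\sigma(\theta uv^T+Z)$, and then
\begin{align*}
\frac{n\lambda_1(W)-\mu^2N-p-n}{2\mu\sqrt N}
&=\frac{\bar\sigma(\mu+\bar\mu)}\mu\,T(Z)+\frac{(2\mu\bar\mu+\bar\mu^2)N+(\bar\sigma^2-1)(p+n)}{2\mu\sqrt N}\\
&=(1+O(\Delta_n))\,T(Z)+O(\Delta_n),
\end{align*}
with deterministic error terms. The function $(1+|x|)\Psi_n'(x;1/m,\bar\gamma)$ is bounded uniformly in $n$, so this affine change alters $\Psi_n$ by $O(\Delta_n)$. By Lemma \ref{edge} and \eqref{mom},
\begin{equation}\label{final}
\sup_x|F_n(x)-\Psi_n(x;1/m,\bar\gamma)|\le C\Big(\Delta_n+\frac{\E Z_{11}^4}N\Big)+o(n^{-\delta}).
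\end{equation}
Integration of the tail shows that the right side is $O(n^{-\delta})$. It is $o(n^{-\delta})$ if \eqref{tail} holds with $o$ in place of $O$.

\emph{The case $\delta<1$.} Here $|\bar\gamma|\le\E|Z_{11}|^3\le Cn^{1-\delta}$, so $\sup|\Psi_n-\Phi|=O(n^{-\delta})$. With \eqref{final}, this completes Theorem \ref{t2}(i).

\emph{The case $\delta=1$.} Here $\bar\gamma=O(\log n)$, and
\[
|1/m-\rho|\le C\Delta_n,\qquad|\bar\gamma-\E\bar Y_{11}^3|\le C\Delta_n\log n,\qquad|\E\bar Y_{11}^3-\gamma(n)|\le n\Delta_n .
\]
So replacing $(1/m,\bar\gamma)$ by $(\rho,\gamma(n))$ in \eqref{final} costs $O(\Delta_n)$. We obtain
\begin{equation}\label{last}
\sup_x|F_n(x)-\Psi_n(x;\rho,\gamma(n))|=
\begin{cases}O(1/n)&\text{if }\Pp(|X_{11}|>x)=O(x^{-3}),\\ o(1/n)&\text{if }\Pp(|X_{11}|>x)=o(x^{-3}).\end{cases}
\end{equation}
This completes the equivalence in Theorem \ref{t3}.

The functions $\varphi$, $x\varphi$ and $(x^2-1)\varphi$ are linearly independent, so $\sup|H\varphi|\asymp|\kappa_1|+|\kappa_2|+|\kappa_3|$. The factors $3\rho+\gamma$ and $\rho/2+\gamma$ in $\kappa_3$ and $\kappa_2$ differ by $5\rho/2>0$, and hence cannot both be small. Therefore
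\begin{equation}\label{size}
\sup_x|\Psi_n(x;\rho,\gamma(n))-\Phi(x)|\asymp\frac{1+|\gamma(n)|}n .
\end{equation}
Under the tail bound $O(x^{-3})$, \eqref{last} and \eqref{size} show that $d_n=O(1/n)$ exactly when the sequence $\gamma(n)$ is bounded. For $n\le x\le n+1$ we have $|\gamma(x)-\gamma(n)|\le(n+1)^3\Pp(|Y|>n)=O(1)$. This proves Theorem \ref{t2}(ii).

If $d_n=o(1/n)$, then the tail is $o(x^{-3})$, and the second line of \eqref{last} contradicts \eqref{size}. This proves Theorem \ref{t2}(iii).

Finally, if $\E|X_{11}|^3<\infty$, then the tail is $o(x^{-3})$ and $\gamma(n)\to\E Y^3$. The remaining assertions of Theorem \ref{t3} follow from \eqref{last}, \eqref{size} and $c_n\to c$.
\end{proof}

\end{document}
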